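# A Short Proof of the Temporal Mismatch Between Two Training Clocks

Claude

*Autonomous unpublished manuscript*

## Abstract

Tan, Gai and Zhang describe grokking through two stopping times. Their main theorem says that linear growth of the logit gaps brings the training loss below $\varepsilon$ in time $O(\log(1/\varepsilon))$, while under a sharp Kurdyka–Łojasiewicz (KL) tail with exponent $\theta$, structural precision $\eta$ takes time $\Theta(\eta^{-(2\theta-1)})$. We give a simpler proof for both readings of this theorem. If the clocks are measured on one trajectory, the proof takes two sentences, because the hypotheses exclude each other. If each clock has its own trajectory, the hypotheses can be met, and we prove the same rates by treating time as a function of energy. The KL hypothesis is then already a bound on the derivative of the clock, and one elementary integral finishes the argument. We also identify the only degenerate case that this second reading must exclude.

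**Significance Statement:** A network can fit its data long before its representation becomes simple. The two-clock account of this delay rests on a basic fact: the time needed to lose a unit of energy is the reciprocal of the squared gradient. Starting from this fact shortens the analysis. It also turns out that the fast and slow regimes, as originally formulated, cannot both last forever in the same run.

## 1 Introduction

Grokking is generalization that arrives long after the training set has been fitted (Power et al., 2022). Tan, Gai and Zhang (2026), cited below as TGZ, study this delay in a deep linear surrogate. They compare a *classifier clock*, which stops when the loss is small, with a *representation clock*, which stops when a structural gap is small. Their temporal-mismatch theorem (TGZ, Theorem 5.6) makes the first clock logarithmic and the second polynomial. We ask how much argument this comparison needs.

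Most of the original argument concerns the slow clock. It passes from energy dissipation to a pair of nonlinear differential inequalities, solves them to find how the energy decays in time, and inverts the decay law to obtain a stopping time.

The theorem asks only for time as a function of precision, so we work with that function from the start. Let $\tau(h)$ be the time at which the energy gap reaches $h$. Along a gradient flow with a sharp KL tail,
$$
-\tau'(h)=\frac{1}{\|\text{gradient}\|^{2}}\asymp h^{-2\theta},
\qquad\text{hence}\qquad
\tau(h)\asymp h^{-(2\theta-1)}\quad(h\downarrow0).
$$
The bound on $\tau'$ does not involve $\tau$, so there is no differential inequality to solve.

### 1.1 Main Findings and Scope

TGZ define both clocks on one curve of matrices. For that literal statement we give a two-sentence proof (Theorem 5.1): one hypothesis sends the curve to infinity, while the other gives it a limit point. The literal statement is therefore true but vacuous.

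The substantive content is that each hypothesis yields its own rate. We prove this separately, without using the incompatibility (Theorem 5.2). The proof covers the full range $\theta\in(1/2,1)$, both sides of the $\Theta$ estimate, finitely many changes of spectral stratum, and coupled tolerances. It uses the chain rule and one-variable calculus, and it quotes no result of TGZ or of KL theory. Table S1 compares the two arguments.

### 1.2 Related Work

*Time scales in grokking.* The model, the clocks, the hypotheses and the rates are due to TGZ. The shortest earlier proof of the slow rate that we know is in their Appendix F.2, which linearizes the differential inequalities by taking a negative power of the energy gap. Our fast-clock estimate is their softmax bound evaluated at a single time, and we claim no novelty for it. Kim (2026a, 2026b) computes weight-decay relaxation rates for the squared loss, under different hypotheses.

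*Gradient flows indexed by energy.* Decay estimates from Łojasiewicz inequalities are classical; see Haraux and Jendoubi (2015). Indexing a descent curve by energy level is also an established idea, and it is the change of variable behind separation of variables. It appears in the theory of Kurdyka (1998), and Bolte, Daniilidis, Ley and Mazet (2010) relate the length of descent curves to integrability of the reciprocal slope across levels. We use the same device with the reciprocal *squared* slope, which measures duration.

*Norm growth under cross-entropy.* It is well known that the logistic loss can tend to zero only if the weights diverge (Soudry et al., 2018). Theorem 5.1 applies this observation to the hypotheses of TGZ. We have not seen that consequence recorded.

### 1.3 Assumptions, Limitations, and Roadmap

As in TGZ, gap growth and the KL tail are assumed, and the flow is that of the end-to-end surrogate. We do not address their generalization bound or their ReLU reductions. The original proof is already elementary, so the gain for separate trajectories lies in removing its intermediate stages.

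Section 2 fixes notation. Sections 3 and 4 treat the two clocks, and Section 5 compares them. Appendix B contains the complete proofs, and Appendix C examines the hypotheses.

## 2 Preliminaries

We write $u\asymp v$ or $u=\Theta(v)$ when $u/v$ lies between two positive constants. Clock estimates refer to tolerances tending to zero.

### 2.1 Loss and Regularized Energy

Fix samples $(x_a,y_a)\in\mathbb R^d\times\{1,\dots,K\}$ for $a=1,\dots,M$, with $K\ge2$. For $A\in\mathbb R^{K\times d}$ and $m\neq y_a$, put
$$
\Gamma_{a,m}(A)=(Ax_a)_{y_a}-(Ax_a)_m,
\qquad
\mathcal L_{\rm CE}(A)=\frac1M\sum_{a=1}^M\log\Bigl(1+\sum_{m\ne y_a}e^{-\Gamma_{a,m}(A)}\Bigr).
$$
Given $\lambda>0$ and $0<p<1$, the regularized energy is the continuous function
$$
\mathcal E(A)=\mathcal L_{\rm CE}(A)+\lambda\sum_i s_i(A)^p,
$$
where the $s_i(A)$ are the singular values. It is $C^1$ on each smooth spectral stratum. We write $\partial^0\mathcal E$ for its gradient along the active stratum, which is the minimum-norm subgradient on that stratum.

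### 2.2 Two Training Clocks

Let $B(t)$ and $A(t)$, $t\ge0$, be curves of matrices, and let $\mathcal S\ge0$ be a structural gap. Define
$$
T_{\rm cls}(\varepsilon)=\inf\{t\ge0:\mathcal L_{\rm CE}(B(t))\le\varepsilon\},
\qquad
T_{\rm rep}(\eta)=\inf\{t\ge0:\mathcal S(A(t))\le\eta\}.
$$
The definitions in TGZ are the case $B=A$. We require neither continuity nor monotonicity of $\mathcal S(A(t))$.

## 3 Fast Classifier Clock: One Evaluation of the Loss

The first hypothesis is Assumption 3.4 of TGZ.

**Assumption 3.1 (Gap growth).** There are $t_0,\gamma_0\ge0$ and $\nu>0$ such that $\Gamma_{a,m}(B(t))\ge\gamma_0+\nu(t-t_0)$ for all $t\ge t_0$, all $a$ and all $m\ne y_a$.

**Proposition 3.2 (Logarithmic clock).** *Under Assumption 3.1, for every $\varepsilon>0$,*
$$
T_{\rm cls}(\varepsilon)\le t_\varepsilon:=t_0+\frac1\nu\max\Bigl\{0,\ \log\frac{K-1}{\varepsilon}-\gamma_0\Bigr\}.
$$

*Interpretation.* The hypothesis is used only at time $t_\varepsilon$. The bound therefore survives when the gaps grow only on a finite window containing that time.

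*Proof.* See Appendix B.1.

## 4 Slow Representation Clock: Time as a Function of Energy

The second hypothesis collects Assumption 4.5 of TGZ, their gradient flow, and their comparability condition. We need these conditions only along the trajectory.

**Assumption 4.1 (Sharp KL tail).** The curve $A$ is continuous and has a limit point $A_\star$, meaning that $A(t_n)\to A_\star$ for some $t_n\to\infty$. Write
$$
\Delta(t)=\mathcal E(A(t))-\mathcal E(A_\star),
\qquad
g(t)=\|\partial^0\mathcal E(A(t))\|_{\rm F}.
$$
There are $T_{\rm KL}\ge0$, $\theta\in(1/2,1)$, $0<c_-\le c_+$ and $0<b_-\le b_+$ such that, for $t\ge T_{\rm KL}$:

1. apart from finitely many times, $A$ stays locally in one smooth stratum and solves $\dot A=-\partial^0\mathcal E(A)$;
2. $c_-\Delta(t)^\theta\le g(t)\le c_+\Delta(t)^\theta$ whenever $\Delta(t)>0$;
3. $b_-\Delta(t)\le\mathcal S(A(t))\le b_+\Delta(t)$.

Call the representation clock *running* if $T_{\rm rep}(\eta_0)>T_{\rm KL}$ for some $\eta_0>0$. Otherwise every tolerance has been met before the late phase begins, and $T_{\rm rep}$ is bounded. TGZ leave the exclusion of this case implicit. Appendix C.1 shows that it can occur.

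**Proposition 4.2 (Polynomial clock).** *Under Assumption 4.1,*
$$
T_{\rm rep}(\eta)-T_{\rm KL}=\Theta\bigl(\eta^{-(2\theta-1)}\bigr)
$$
*if and only if the representation clock is running.*

*Interpretation.* The running condition costs no generality, since the conclusion itself implies it.

**Proof idea.** Lowering the energy gap from $u$ to $u-du$ takes time $du/g^2\asymp u^{-2\theta}du$. We integrate down to a level comparable to $\eta$. Appendix B.2 gives the complete proof.

## 5 From the Two Clocks to the Temporal Mismatch

The conclusions of the main theorem of TGZ are
$$
T_{\rm cls}(\varepsilon)=O\bigl(\log(1/\varepsilon)\bigr),
\qquad
T_{\rm rep}(\eta)-T_{\rm KL}=\Theta\bigl(\eta^{-(2\theta-1)}\bigr),
\tag{5.1}
$$
and, when $\eta\asymp\varepsilon^q$ for some $q>0$,
$$
T_{\rm rep}(\eta)-T_{\rm KL}=\Theta\bigl(\varepsilon^{-q(2\theta-1)}\bigr).
\tag{5.2}
$$

**Theorem 5.1 (One trajectory; TGZ, Theorem 5.6).** *No curve $B=A$ satisfies both Assumption 3.1 and Assumption 4.1. In particular, for $B=A$ these assumptions imply (5.1) and (5.2).*

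*Proof.* See Appendix B.3.

**Theorem 5.2 (Temporal mismatch for separate trajectories).** *Let $B$ satisfy Assumption 3.1, and let $A$ satisfy Assumption 4.1 with a running representation clock. Then (5.1) and (5.2) hold.*

*Proof.* See Appendix B.4.

*Interpretation.* Theorem 5.2 carries the quantitative content, and its hypotheses can be met (Appendix C.1). It compares the convergence laws of two regimes. For a single regularized run, the fast law can apply only above a positive loss floor (Appendix C.2).

## 6 Conclusion and Discussion

The fast clock needs one evaluation of the loss, and the slow clock needs one integral over energy levels. The decay law of the energy, which is the main intermediate result of the original proof, is not needed.

The two hypotheses cannot describe the same run for all time. A two-clock theory of one run should therefore confine gap growth to a finite window, which Proposition 3.2 already allows. Deriving such a window from the training dynamics is a separate problem that we have not treated.

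## Appendix A. Supplementary Summary Table

**Table S1.** Stages of the original proof and their counterparts in the proof of Theorem 5.2. The proof of Theorem 5.1 needs none of them.

| Stage | TGZ | This paper |
|---|---|---|
| Softmax tail and fast clock | Lemma 3.1, Theorem 3.5 | Same estimate, at one time |
| Energy dissipation | Lemma 4.6 | Same chain rule, on smooth intervals only |
| Nonlinear differential inequalities | Theorem 4.8 | Not needed |
| Solving for the decay of $\Delta(t)$ | Theorem 4.9, Appendix F.2 | Not needed |
| Stopping time | Inversion of the decay law | Integral of $u^{-2\theta}$ |

## Appendix B. Proofs

### B.1 Proof of Proposition 3.2

At time $t_\varepsilon$ every gap is at least $\log((K-1)/\varepsilon)$. Hence $\mathcal L_{\rm CE}(B(t_\varepsilon))\le\log(1+\varepsilon)\le\varepsilon$. ∎

### B.2 Proof of Proposition 4.2

If the clock is not running, it is bounded and the estimate fails. Suppose it is running. Then $\mathcal S(A(t))>\eta_0$ on $[0,T_{\rm KL}]$, so $\Delta_0:=\Delta(T_{\rm KL})>0$ by condition 3.

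For $0<h\le\Delta_0$, let $\tau(h)$ be the first $t\ge T_{\rm KL}$ with $\Delta(t)=h$. It exists because $\Delta$ is continuous and $\Delta(t_n)\to0$. On $[T_{\rm KL},\tau(h)]$ we have $\Delta\ge h$, so the chain rule and conditions 1 and 2 give $\dot\Delta=-g^2<0$ apart from finitely many times. Thus $\tau$ is the continuous, piecewise $C^1$ inverse of $\Delta$, with $\tau'(u)=-g(\tau(u))^{-2}$. By condition 2 and $2\theta>1$,
$$
\tau(h)-T_{\rm KL}
=\int_h^{\Delta_0}\frac{du}{g(\tau(u))^2}
\asymp\int_h^{\Delta_0}u^{-2\theta}\,du
\asymp h^{-(2\theta-1)}
\qquad(h\downarrow0).
\tag{B.1}
$$

Let $\eta\le\min\{\eta_0,b_-\Delta_0\}$. By condition 3 and the choice of $\eta_0$, the structural gap exceeds $\eta$ at all times before $\tau(\eta/b_-)$, and it is at most $\eta$ at time $\tau(\eta/b_+)$. Therefore
$$
\tau(\eta/b_-)\le T_{\rm rep}(\eta)\le\tau(\eta/b_+),
$$
and (B.1) gives the claim. ∎

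### B.3 Proof of Theorem 5.1

If $B=A$, Assumption 3.1 gives $\Gamma_{a,m}(A(t_n))\to\infty$ for any $a$ and $m\ne y_a$. But $\Gamma_{a,m}$ is linear and $A(t_n)\to A_\star$, so this sequence has the finite limit $\Gamma_{a,m}(A_\star)$. ∎

### B.4 Proof of Theorem 5.2

Propositions 3.2 and 4.2 give (5.1). Substituting $\eta\asymp\varepsilon^q$ gives (5.2). ∎

## Appendix C. Supplementary Remarks on the Hypotheses

Nothing in this appendix is used in the proofs above.

### C.1 An Example Within the Model

Take $K=2$, $M=d=1$, $x_1=1/\sqrt2$, $y_1=1$ and any $p\in(0,1)$. With $v=(1,-1)^\top/\sqrt2$, the only gap is $\langle A,v\rangle$. Hence $B(t)=tv$ satisfies Assumption 3.1.

For $s>0$ we have $\mathcal E(sv)=f(s):=\log(1+e^{-s})+\lambda s^p$ and $\nabla\mathcal E(sv)=f'(s)v$, where
$$
f'(s)=s^{p-1}\bigl(\lambda p-\psi(s)\bigr),
\qquad
\psi(s)=\frac{s^{1-p}}{1+e^s}.
$$
The function $\psi$ tends to zero at $0$ and at $\infty$, and
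$$
(\log\psi)''(s)=-\frac{1-p}{s^2}-\frac{e^s}{(1+e^s)^2}<0.
$$
So $\psi$ has a unique maximizer $s_\star$, and $\psi''(s_\star)<0$. Choose $\lambda=\psi(s_\star)/p$. On $(s_\star,s_\star+1]$ we then have
$$
f'(s)\asymp(s-s_\star)^2,
\qquad
f(s)-f(s_\star)\asymp(s-s_\star)^3.
$$
The solution of $\dot s=-f'(s)$ with $s(0)=s_\star+1$ decreases to $s_\star$. Thus $A(t)=s(t)v$ satisfies Assumption 4.1 with $A_\star=s_\star v$, $T_{\rm KL}=0$, $\theta=2/3$ and $\mathcal S(A)=\|A-A_\star\|_{\rm F}^3$. Its clock is running, and $T_{\rm rep}(\eta)\asymp\eta^{-1/3}$.

The constant curve $A(t)=A_\star$ also satisfies Assumption 4.1, but it has $T_{\rm rep}\equiv0$. The running condition therefore cannot be dropped from Theorem 5.2.

### C.2 The Loss Floor of a Regularized Run

The obstruction in Theorem 5.1 does not depend on the form of the fast-clock hypothesis. Under Assumption 4.1, $\mathcal E(A(t))$ is continuous on $[0,\infty)$ and nonincreasing after $T_{\rm KL}$, so it is bounded. Since $\lambda s_1(A)^p\le\mathcal E(A)$, the curve stays in a compact set. The loss is continuous and positive, so
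$$
\varepsilon_0:=\inf_{t\ge0}\mathcal L_{\rm CE}(A(t))>0.
$$
On that curve $T_{\rm cls}(\varepsilon)=\infty$ for every $\varepsilon<\varepsilon_0$. In particular, replacing gap growth by the one-step contraction of TGZ (Proposition 3.6) does not make the hypotheses compatible.
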